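# Holonomy and Windup in Hilbert Projection Observers for Input-Constrained Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, conditions for convergence and for windup are developed for an observer whose entire vector field is evaluated at the projection of the estimate onto a ball. A line integral, called the holonomy, is assigned to each regular loop of forced equilibria on the boundary of the ball. If it is nonzero, then arbitrarily small estimation errors can grow without bound along slow plant trajectories that strictly satisfy the state and input constraints. For a class of fully actuated, mildly nonlinear plants, zero holonomy is necessary and sufficient for convergence. For stabilizable linear plants whose input set can hold every forced equilibrium in the ball, and for stabilizing gains $L$, the exact operating radius at which windup begins is characterized. Absence of windup forces $(A-LC)^{-1}$ to be symmetric and negative definite on the subspace of forced equilibria. This condition excludes every stabilizing gain for chains of two or more integrators measured at the first state. It is sufficient for convergence if the plant is fully actuated or $A-LC$ is nearly symmetric.

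*Key words:* State estimation; Hilbert projection; windup; geometric phase; linear matrix inequality.

## 1 Introduction

Output-feedback safety methods often shrink the safe set by a bound on the estimation error [1, 2]. Observers that supply such a bound typically need Jacobian bounds, which hold only on a compact set that the estimate may leave. Ogri, Qureshi, Bell, and Kamalapurkar [1] address this difficulty by replacing the estimate, in every term of the observer, with its projection onto a ball. The resulting observer cannot sense how far outside the ball its estimate is. This paper asks for which gains it nevertheless converges.

### Related Work on Projection-Based Observers

Zemouche and Rajamani [3] use the Hilbert projection to extend a nonlinearity to a globally Lipschitz function. In [4], an observer with a quadratic Lyapunov function is redesigned so that its state stays in a convex set. The systems in [5] evaluate a vector field at a projection, but include an anti-windup term. These results give sufficient conditions for structures that differ from the one in [1].

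In [1, Theorem 4], exponential convergence is deduced from a linear matrix inequality (LMI) imposed for all values of a matrix parameter. The parameter maps the estimation error to the projected error, so it is singular when the state is on the boundary and the estimate is on the outward normal. The leading block of the LMI is positive on the corresponding null vector, and the LMI therefore cannot hold for all values. The gains simulated in [1] are computed with the parameter set to the identity, which leaves the effect of the projection undetermined.

### Projected Dynamics with Moving Equilibria

When the plant is at rest, the observer is a dual averaging flow, for which convergence under monotonicity is known [6]. It is also known that multiplier arguments need not extend to incremental stability [7], that exponential stability does not imply entrainment [8], and that dual averaging can track moving comparators poorly [9]. These results do not identify the gains for which tracking fails.

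Two classical tools are used here to identify them. The holonomy is an instance of the geometric phase of dissipative systems [10], and the operating radius is a real time-varying stability radius [11], analyzed with extremal norms [12, 13].

### Contribution

For smooth nonlinear plants, nonzero holonomy along a regular loop is shown to cause windup from arbitrarily small errors (Theorem 4). A converse is proved for a class of fully actuated, mildly nonlinear plants (Theorem 11).

For linear plants that satisfy Assumption 6, the exact operating radius is obtained (Theorem 8), along with an algebraic condition that is necessary to avoid windup (Theorem 9). The condition is also sufficient for convergence under full actuation or near symmetry (Corollary 13).

The diverging solutions are generated by actual trajectories of the input-constrained plant, which may be underactuated. The obstruction thus belongs to the observer itself, whatever Lyapunov function is used to analyze it. To the best of my knowledge, these are the first necessary and sufficient conditions for this observer.

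### Organization

Section 2 formulates the problem. Sections 3 and 4 establish windup for nonlinear and linear plants, respectively. Section 5 proves the converse results, Section 6 gives examples, and Section 7 discusses limitations.

### 1.1 Notation

The Euclidean norm and its induced norm are written $\|\cdot\|$. The subscript $\theta$ denotes differentiation in $\theta$, and a prime denotes differentiation in a rescaled time $\tau$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. The symbol $\dagger$ denotes the pseudoinverse.

## 2 Problem Formulation and Preliminaries

### 2.1 System Description

The plant is
$$\dot x=f(x)+g(x)u,\qquad y=Cx, \tag{1}$$
where $x\in\mathbb R^n$, the functions $f$ and $g$ are smooth, and $u$ is measurable with values in a compact set $\mathcal U\subset\mathbb R^m$. The projection ball $\mathcal X$ is normalized to be the closed unit ball, so $\mathbf{Pr}(z)=z/\max\{1,\|z\|\}$. The observer of [1, Eq. (9)] is $\dot{\hat x}=F(\mathbf{Pr}(\hat x),x,u)$, where
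$$F(p,x,u):=f\big(p+L_1C(x-p)\big)+g\big(p+L_2C(x-p)\big)u+L_3C(x-p).$$
Let $e:=\hat x-x$, $p:=\mathbf{Pr}(\hat x)$, and $d:=p-x$. Then
$$\dot e=F(p,x,u)-F(x,x,u). \tag{2}$$
The matrix $H(x,u):=\nabla_pF(x,x,u)$ governs the linearized error when the projection is inactive.

**Definition 1.** A trajectory of (1) on $[0,\infty)$ is *interior* if $\sup_t\|x(t)\|<1$. The observer is *convergent* if $e(t)\to0$ for every interior trajectory and every initial estimate. It *winds up* if $e$ is unbounded for some interior trajectory and some initial estimate.

The right-hand side of (2) is bounded for $x\in\mathcal X$, so the error can grow at most linearly in time.

### 2.2 Properties of the Projection

**Lemma 2.** *Let $x\in\mathcal X$, $r:=\|e\|$, $h:=2+r$, and $D:=e^\top d$. Then*
$$h\|d\|^2\le4D,\qquad \max\{\|e-rp\|,\|e-rx\|\}\le h\|d\|,\qquad D\ge r\min\{r,1-\|x\|\}. \tag{3}$$

**Proof.** Let $\lambda=\max\{1,\|\hat x\|\}$, so that $e=d+(\lambda-1)p$. If $\lambda>1$, then $\|p\|=1\ge\|x\|$, which gives $p^\top d\ge\|d\|^2/2$. Hence $D\ge(\lambda+1)\|d\|^2/2$ in all cases. The first bound follows from $h\le\lambda+3\le2(\lambda+1)$.

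The triangle inequality gives $|r-(\lambda-1)|\le\|d\|$, so $\|e-rp\|\le2\|d\|$. The second bound follows from $e-rx=e-rp+rd$.

Finally, $s\mapsto e^\top(\mathbf{Pr}(x+se)-x)$ is nondecreasing because the projection is monotone. For $r>0$, comparing $s=1$ with $s=\min\{1,(1-\|x\|)/r\}$ gives the third bound. ∎

## 3 Windup in Nonlinear Systems

A *boundary loop* is a smooth $2\pi$-periodic map $\theta\mapsto(\nu,u_0)\in\partial\mathcal X\times\operatorname{Int}(\mathcal U)$ with $f(\nu)+g(\nu)u_0=0$. Let $A(\theta)$ and $B(\theta)$ be the Jacobians of (1) in $x$ and $u$ along the loop, and let
$$T:=I-\nu\nu^\top,\qquad J:=H(\nu,u_0)\,T .$$
Note that $J\nu=0$, since an error along the outward normal is invisible to the observer.

**Definition 3.** A boundary loop is *regular* if, for every $\theta$,

1. $(A,B)$ is stabilizable and $\begin{bmatrix}A&B\\ \nu^\top&0\end{bmatrix}$ has rank $n+1$, and
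2. $J$ has $n-1$ eigenvalues with negative real parts.

Let $\ell(\theta)$ be the unique solution of $\ell^\top J=0$, $\ell^\top\nu=1$, which is smooth in $\theta$. The *holonomy* of the loop is
$$\mathcal I:=-\int_0^{2\pi}\ell^\top\nu_\theta\,d\theta .$$

The rank condition says that the forced equilibria cross the sphere transversally. The second condition holds whenever $H+H^\top<0$, because the spectrum of $J$ consists of zero and the spectrum of $THT$ on $\nu^\perp$. In that case,
$$\ell^\top=\frac{\nu^\top H^{-1}}{\nu^\top H^{-1}\nu}. \tag{4}$$

The following standard fact about slowly varying systems is needed [14, Section 9.6]. If $Q(\theta)$ is smooth, periodic, and Hurwitz, then there is a constant $c$ such that, whenever $|\dot\theta|$ is uniformly small enough,
$$\dot v=Q(\theta)v+b,\quad v(0)=0\quad\Longrightarrow\quad\|v(t)\|\le c\sup_{[0,t]}\|b\|. \tag{5}$$

**Theorem 4.** *If a regular boundary loop has $\mathcal I\ne0$, then for every $\epsilon>0$ and all sufficiently small $\eta>0$, there exist an interior trajectory with a smooth input in $\operatorname{Int}(\mathcal U)$, an initial estimate, and $c>0$ such that*
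$$\|e(0)\|=\epsilon,\qquad \|\dot x(t)\|=O(\eta),\qquad \|e(t)\|\ge ct\qquad\forall t\ge0 .$$
*The state follows the loop at distance $O(\eta)$, and each lap multiplies $\|e\|$ by $\exp(|\mathcal I|+O(\eta^{1/2}))$.*

**Proof.** Reverse the loop if necessary, so that $\mathcal I>0$. Constants in $O(\cdot)$ may depend on $\epsilon$, but not on $\eta$ or $t$.

*Construction of the input.* By regularity, there are smooth periodic solutions of
$$Ax_1+Bu_1=\nu_\theta,\quad\nu^\top x_1=0,\qquad Ax_2+Bu_2=0,\quad\nu^\top x_2=1 .$$
There is also a smooth periodic $K$, such as the LQR gain, with $A+BK$ Hurwitz. Let $s:=\ell(\theta)^\top e$ and write $e=s(\nu+v)$, so that $\ell^\top v=0$. Set
$$\dot\theta=\omega:=\frac{\eta}{1+s},\qquad x_r:=\nu+\omega x_1-\eta^{3/2}x_2,\qquad \chi:=x-x_r,$$
$$u:=u_0+\omega u_1-\eta^{3/2}u_2+K\chi .$$
Start from $\theta=0$, $e=\epsilon\nu(0)$, and $\chi=0$. Once these equations are solved, $u$ is an ordinary function of time.

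Let $c_0$ be the oscillation of the periodic function $\int_0^\theta\ell^\top\nu_\theta+\mathcal I\theta/(2\pi)$. Consider the maximal interval on which
$$s\ge\epsilon\exp(-c_0-1),\qquad\|v\|\le\eta^{3/4},\qquad\|\chi\|\le\eta^{7/4}. \tag{6}$$
On this interval, $a:=x-\nu=O(\eta)$, $u-u_0=O(\eta)$, and $\nu^\top a=-\eta^{3/2}+O(\eta^{7/4})$. For small $\eta$, it follows that $u\in\operatorname{Int}(\mathcal U)$ and $\|x\|^2\le1-\eta^{3/2}$.

*Error dynamics.* Write $\hat x=(1+s)(\nu+k)$, where $k=(a+sv)/(1+s)=O(\eta^{3/4})$. Since $s$ is bounded below, $\|\hat x\|>1$ for small $\eta$. Thus $p=\nu+Tk+O(\eta^{3/2})$. Using $a=Ta+O(\eta^{3/2})$,
$$d=\frac{s}{1+s}T(v-a)+O(\eta^{3/2}).$$
Equation (2) gives $\dot e=(H+O(\eta^{3/4}))d$. In the time $\tau:=\theta/\eta$, therefore,
$$\frac{e'}{s}=J(v-a)+O(\eta^{3/2}). \tag{7}$$
Since $\ell^\top J=0$ and $\ell_\theta^\top\nu=-\ell^\top\nu_\theta$, differentiation of $s=\ell^\top e$ yields
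$$\frac{s'}{s}=-\eta\,\ell^\top\nu_\theta+O(\eta^{3/2}). \tag{8}$$

*Invariance of (6).* For small $\eta$ and $\theta_2\ge\theta_1$, integration of (8) gives
$$\ln s(\theta_2)-\ln s(\theta_1)\ge\frac{\mathcal I}{4\pi}(\theta_2-\theta_1)-c_0 . \tag{9}$$
In particular, $s\ge\epsilon\exp(-c_0)$.

Differentiating $v=e/s-\nu$ and using (7), (8), and $\ell^\top v=0$ gives
$$v'=(J-\nu\ell^\top)v+O(\eta).$$
The matrix $J-\nu\ell^\top$ is Hurwitz, so $v=O(\eta)$ by (5).

By (8), $\dot s=O(\eta)$, so $\dot\omega=O(\eta^2)$ and $\dot x_r=\omega\nu_\theta+O(\eta^2)$. Taylor expansion of (1) gives
$$\dot x=\omega\nu_\theta+(A+BK)\chi+O(\eta^2).$$
Hence $\dot x=O(\eta)$ and $\dot\chi=(A+BK)\chi+O(\eta^2)$, and (5) gives $\chi=O(\eta^2)$.

For small $\eta$, all three bounds in (6) hold with a margin. Since $\dot e$ is bounded, the interval is $[0,\infty)$.

*Growth.* By (9) and the lower bound on $s$,
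$$t=\eta^{-1}\int_0^{\theta(t)}(1+s)\,d\theta=O(\eta^{-1})\,s(t).$$
Since $\|e\|=s(1+O(\eta))$, the error grows linearly. As $s$ grows at most linearly, $\theta\to\infty$, and the factor per lap follows from (8). ∎

**Remark 5.** The robustifying term of [1] rests on a decaying bound for $\|e(t)\|$. Under the hypothesis of Theorem 4, not even a constant bound holds for all interior trajectories, however small the initial error is. The initial estimate used in the proof lies outside $\mathcal X$, at distance at most $\epsilon$ from it.

## 4 Windup in Linear Systems

For $f(x)=Ax$ and $g(x)=B$, equation (2) becomes
$$\dot e=Hd,\qquad H=A-LC,\qquad L:=AL_1+L_3 .$$
The forced equilibria form the subspace $E:=\{x:Ax\in\operatorname{Im}B\}$. Let $P_E$ and $P_\perp$ be the orthogonal projections onto $E$ and $E^\perp$. The input that holds the plant at $x\in E$ is $\Gamma x$, where $\Gamma:=-B^\dagger A$.

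**Assumption 6.** The plant is linear, $(A,B)$ is stabilizable, $B$ has full column rank $m\ge1$, $H$ is Hurwitz, and $\Gamma x\in\operatorname{Int}(\mathcal U)$ for all $x\in E\cap\mathcal X$.

Under this assumption, $\dim E=m$. Since $\ker[A\ \ B]\subset\ker[P_\perp\ \ 0]$, the matrix $M:=[P_\perp\ \ 0][A\ \ B]^\dagger$ satisfies
$$M\dot x=P_\perp x \tag{10}$$
along every trajectory of the plant.

### 4.1 The Operating Radius

Consider the differential inclusion
$$\zeta'=H(\zeta-w),\qquad w\in E,\qquad\|w\|\le\rho\|\zeta\| . \tag{11}$$
It is generated by the matrices $H(I-\Delta)$ with $\operatorname{Im}\Delta\subset E$ and $\|\Delta\|\le\rho$. Let $\rho^*$ be the supremum of the values of $\rho$ for which (11) is exponentially stable. Then
$$0<\Big(\sup_{\omega\in\mathbb R}\|(I-i\omega H^{-1})^{-1}P_E\|\Big)^{-1}\le\rho^*\le1 .$$
The lower bound is the small-gain theorem. The upper bound holds because every point of $E$ is a constant solution for $\rho=1$.

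The next lemma uses Barabanov's theorem [12, 13]: if a compact convex set $\mathcal M$ of matrices has no nontrivial common invariant subspace, then there exist $\mu_0\in\mathbb R$ and a norm $|\cdot|$ such that all solutions of $\zeta'\in\mathcal M\zeta$ satisfy $|\zeta(\tau)|\le\exp(\mu_0\tau)|\zeta(0)|$, and from each initial point some solution attains equality for all $\tau\ge0$.

**Lemma 7.** *If Assumption 6 holds and $\rho>\rho^*$, then there exist $\rho_1<\rho$, $\mu>0$, and a smooth solution $(\zeta,w)$ of (11) with $\|w\|\le\rho_1\|\zeta\|$, $\|\zeta\|\asymp\exp(\mu\tau)$, and $w'=O(\exp(\mu\tau))$.*

**Proof.** Consider (11) with radius $\rho_0\in(\rho^*,\rho)$. Let $\mathcal R$ be the smallest $H$-invariant subspace containing $E$. It is invariant under all the generating matrices. Any nonzero common invariant subspace is $H$-invariant and contains $HE$, so it contains $\mathcal R$. The restriction to $\mathcal R$ is therefore irreducible.

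On $\mathbb R^n/\mathcal R$, every generator acts as $H$, which is Hurwitz. Since (11) is not exponentially stable, neither is its restriction to $\mathcal R$. Barabanov's theorem gives a solution $(\zeta_0,w_0)$ with $\|\zeta_0\|\asymp\exp(\mu_0\tau)$ and $\mu_0\ge0$.

For small $\beta>0$, let $\mu=\mu_0+\beta$ and define
$$w_1=\exp(\beta\tau)w_0,\qquad\zeta_1=\exp(\beta\tau)\zeta_0+v,\qquad v'=Hv-\beta\exp(\beta\tau)\zeta_0,\quad v(0)=0 .$$
Then $\zeta_1'=H(\zeta_1-w_1)$ and $v=O(\beta)\exp(\mu\tau)$. Hence $\|\zeta_1\|\asymp\exp(\mu\tau)$ and $\|w_1\|\le(\rho_0+O(\beta))\|\zeta_1\|$.

Average $(\zeta_1,w_1)$ over $[\tau,\tau+\beta]$ against a smooth probability density. This preserves the linear equation and changes the last ratio by $O(\beta)$, because $\|\zeta_1'\|=O(\|\zeta_1\|)$. For a fixed small $\beta$, the averaged pair has all the stated properties. ∎

**Theorem 8.** *Let Assumption 6 hold.*

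*(a) If $\rho<\rho^*$, then there exists $\bar e$ such that $\limsup_{t\to\infty}\|e(t)\|\le\bar e$ for all initial estimates and all trajectories with $\sup_t\|x(t)\|\le\rho$.*

*(b) If $\rho^*<\rho<1$, then some trajectory with $\sup_t\|x(t)\|\le\rho$ and some initial estimate give $\|e(t)\|\ge ct$ for all $t$, with $c>0$.*

*In particular, the observer winds up if and only if $\rho^*<1$.*

**Proof.** (a) For small $\alpha>0$, let $|\zeta(0)|$ be the supremum of $\exp(\alpha\tau)\|\zeta(\tau)\|$ over $\tau\ge0$ and over solutions of (11). This is a norm, and its one-sided derivative at $\zeta$ along any velocity allowed by (11) is at most $-\alpha|\zeta|$.

Along a plant trajectory, let $\zeta:=e+HMx$. By (10), $\dot\zeta=H(p-P_Ex)$. The difference $\hat x-\zeta$ is bounded, so for large $\|\zeta\|$,
$$\|\zeta\|\,\dot\zeta=H\big(\zeta-\|\zeta\|P_Ex\big)+O(1).$$
Since $\|P_Ex\|\le\rho$, it follows that $\frac{d}{dt}|\zeta|\le(-\alpha|\zeta|+O(1))/\|\zeta\|$ almost everywhere. Outside a fixed ball, this is less than a negative constant.

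(b) Take $(\zeta,w)$ from Lemma 7, a gain $K$ with $A+BK$ Hurwitz, and a large number $R$. Set
$$\dot\tau=\frac1{\|e\|},\qquad x_r=\frac{Rw(\tau)}{\|e\|},\qquad\chi=x-x_r,\qquad u=\Gamma x_r+K\chi,\qquad v=e-R\zeta(\tau),$$
with $\tau$, $\chi$, and $v$ initially zero. Choose $\beta\in(0,1)$ with $\rho_1/(1-\beta)+\beta\le\rho$. Consider the maximal interval on which $\|v\|\le\beta R\|\zeta\|$ and $\|\chi\|\le\beta$. On it, $\|x\|\le\rho$ and $\|e\|\asymp R\exp(\mu\tau)$, with constants independent of $R$.

Since $\dot e$ is bounded, $\dot x_r=O(1/R)$. The equation $\dot\chi=(A+BK)\chi-\dot x_r$ then gives $\chi=O(1/R)$. Also, $p=e/\|e\|+O(1/R)$, so
$$v'=\|e\|H(p-x)-RH(\zeta-w)=Hv+O(\exp(\mu\tau)).$$
Hence $v=O(\exp(\mu\tau))$. For large $R$, both defining bounds hold with a margin, the interval is $[0,\infty)$, and $u\in\mathcal U$. Finally, $t=\int_0^{\tau(t)}\|e\|\,d\tau=O(\|e(t)\|)$. ∎

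### 4.2 The Reciprocity Condition

Let $N:=H^{-1}$. The *reciprocity condition* is
$$v^\top Nw=w^\top Nv\quad\text{and}\quad v^\top Nv<0\qquad\forall\,v,w\in E\setminus\{0\}. \tag{12}$$

**Theorem 9.** *If Assumption 6 holds and (12) fails, then the observer winds up.*

**Proof.** Let $\gamma(\theta)=\operatorname{Re}(\exp(\sigma\theta)z)$, where $\sigma\in\{1,i\}$ and $z\in E+iE$. For small $\eta>0$ and $\theta=\eta\tau$, the functions
$$w=\gamma(\theta),\qquad\zeta=\operatorname{Re}\big(\exp(\sigma\theta)(I-\eta\sigma N)^{-1}z\big)$$
solve $\zeta'=H(\zeta-w)$. Expansion in $\eta$ gives
$$\|\zeta\|^2-\|w\|^2=2\eta\,\gamma^\top N\gamma_\theta+\eta^2\big(\|N\gamma_\theta\|^2+2\gamma^\top N^2\gamma_{\theta\theta}\big)+O(\eta^3)\,|\exp(2\sigma\theta)| . \tag{13}$$
It suffices to make (13) positive for all $\theta$. The ratio $\|w\|/\|\zeta\|$ is then constant or periodic, with maximum below one, while $\zeta$ does not decay. Thus $\rho^*<1$, and Theorem 8 applies. There are three cases.

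*Case 1: some $v\in E$ has $v^\top Nv>0$.* Take $\gamma=\exp(\theta)v$. The first-order term is positive.

*Case 2: some nonzero $v\in E$ has $v^\top Nv=0$.* If $v^\top N^2v\ge0$, take $\gamma=\exp(\theta)v$. The first-order term vanishes and the second-order term is positive. Otherwise, take $\gamma=v\cos\theta$. The first-order term again vanishes, and the second-order coefficient is
$$\|Nv\|^2\sin^2\theta-2v^\top N^2v\cos^2\theta>0 .$$

*Case 3: the form is negative definite on $E$, but not symmetric.* There exist $v_1,v_2\in E$, orthonormal for $-(N+N^\top)/2$, with $v_1^\top Nv_2=-v_2^\top Nv_1=k>0$. Take $\gamma=v_1\cos\theta+v_2\sin\theta$. Then $\gamma^\top N\gamma_\theta=k$. ∎

If $H+H^\top<0$ in Case 3, the loop $\nu=\gamma/\|\gamma\|$ is regular, and (4) gives $\mathcal I=2\pi k$. Theorem 4 then yields windup from arbitrarily small errors.

**Corollary 10.** *Consider the gains $L$ for which Assumption 6 holds.*

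*(a) If $m\ge2$ and $E\not\subset A\ker C$, then almost every such gain causes windup.*

*(b) If some nonzero $\xi\in E^\perp\cap\ker C$ satisfies $A\xi\in E$, then every such gain causes windup.*

**Proof.** (a) The skew-symmetric part of $P_ENP_E$ is rational in $L$, so it suffices to show that it is not constant. If $CNv=0$, then $v=ANv\in A\ker C$. Hence there is a vector $c$ with $b^\top:=c^\top CNP_E\ne0$. Choose $a\in E$ linearly independent of $b$. The derivative of $P_ENP_E$ with respect to $L$ in the direction $Hac^\top$ is $ab^\top$, which is not symmetric.

(b) The vector $v=H\xi=A\xi$ is a nonzero element of $E$, and $v^\top Nv=v^\top\xi=0$. ∎

## 5 Stability Analysis

This section identifies two classes of systems in which the obstructions found above are the only ones. In both proofs, solutions with $e\equiv0$ are disregarded. By uniqueness, all other solutions have $e(t)\ne0$ for every $t$.

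### 5.1 Nonlinear Systems

**Theorem 11.** *Let $n=m\ge2$. If*

*H1: $g$ is a constant invertible matrix $B$, and $-B^{-1}f(\nu)\in\operatorname{Int}(\mathcal U)$ for all $\nu\in\partial\mathcal X$,*

*H2: the matrix $H$, which is then independent of $u$, satisfies $H(\nu)+H(\nu)^\top<0$ on $\partial\mathcal X$, and*

*H3: there exists $\Lambda<1/4$ such that, for all $p,x\in\mathcal X$ and $\nu\in\partial\mathcal X$,*
$$\big\|H(\nu)^{-1}[F(p,x,u)-F(x,x,u)]-(p-x)\big\|\le\Lambda\max\{\|p-\nu\|,\|x-\nu\|\}\,\|p-x\|,$$

*then the observer is convergent if and only if every boundary loop has zero holonomy. Otherwise, it winds up.*

When $L_1=0$, the inequality in H3 holds with $\Lambda$ equal to $\max_{\partial\mathcal X}\|H^{-1}\|$ times a Lipschitz constant of $\nabla f$ on $\mathcal X$.

**Proof.** By H1 and H2, every smooth loop on $\partial\mathcal X$ is a regular boundary loop. Necessity follows from Theorem 4.

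If all holonomies vanish, then $\ell(\nu)^\top d\nu=d\phi$ for a smooth function $\phi$ on the sphere. Let $\nu=e/r$ and $V=r\exp(\phi(\nu))$, so that $V\asymp r$. By (4),
$$\dot V=\exp(\phi)\,(\dot r+r\ell^\top\dot\nu)=\exp(\phi)\,\frac{\nu^\top H(\nu)^{-1}\dot e}{\nu^\top H(\nu)^{-1}\nu}.$$
The denominator is negative and bounded. By H3 and Lemma 2, the numerator satisfies
$$\nu^\top H(\nu)^{-1}\dot e\ge\frac{D-\Lambda h\|d\|^2}{r}\ge(1-4\Lambda)\min\{r,1-\|x\|\}.$$
On an interior trajectory, $\dot V\le-c\min\{V,1\}$ for some $c>0$, and so $e\to0$. ∎

### 5.2 Linear Systems

For underactuated plants, (12) constrains $H^{-1}$ only on $E$. The remaining directions are handled by a state-dependent cross term that exploits (10).

**Theorem 12.** *Let Assumption 6 hold. If there exists a symmetric $S>0$ such that $Q:=SH+I$ satisfies*

*H1: $P_EQ=0$, and*

*H2: $\|Q\|\,(6+4\|M\|\|H\|)<1$,*

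*then the observer is convergent.*

**Proof.** Let $\kappa=\|Q\|$, $\mu=\|M\|\|H\|$, $e_\perp=P_\perp e$, and $\delta=e-rx$. Consider the candidate Lyapunov function
$$V=\frac12e^\top Se+\frac{\kappa}{1+\mu}W,\qquad W=\frac{e_\perp^\top M\delta}{h}.$$
Since $\|\delta\|\le2r$ and $h\ge2$, $|W|\le\|M\|r^2$. Since $S=(Q-I)H^{-1}$, $\lambda_{\min}(S)\ge(1-\kappa)/\|H\|$. Thus $V\ge(1-3\kappa)r^2/(2\|H\|)$, and $V\asymp r^2$ because $\kappa<1/6$.

By (10), $M\dot\delta=M(\dot e-\dot rx)-e_\perp+P_\perp\delta$. Therefore,
$$h\dot W=-\|e_\perp\|^2+e_\perp^\top\delta+e_\perp^\top M(\dot e-\dot rx)+\Big(\dot e_\perp-\frac{\dot r}{h}e_\perp\Big)^{\!\top}M\delta .$$
Let $a=\|e_\perp\|/\sqrt h$ and $b=\sqrt h\,\|d\|$. The bounds $\|\delta\|\le h\|d\|$, $|\dot r|\le\|\dot e\|\le\|H\|\|d\|$, and $1+r/h\le h/2$ give
$$\dot W\le-a^2+(1+\mu)ab+\frac\mu2b^2 .$$
By H1, $e^\top S\dot e=-D+e_\perp^\top Qd\le-D+\kappa ab$. Completing the square and using $b^2\le4D$,
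$$\dot V\le-D-\frac{\kappa a^2}{1+\mu}+2\kappa ab+\frac\kappa2b^2\le-\big(1-\kappa(6+4\mu)\big)D .$$
By H2 and the last bound in (3), $e\to0$ on every interior trajectory. ∎

**Corollary 13.** *Let Assumption 6 hold, and suppose that $m=n$ or*
$$\|N-N^\top\|\,\|H\|\,(6+4\|M\|\|H\|)<1 . \tag{14}$$
*Then the observer is convergent if and only if (12) holds. In particular, for $m=n$, it is convergent if and only if $A-LC$ is symmetric.*

**Proof.** Necessity follows from Theorem 9. For sufficiency when $m=n$, take $S=-N$, so that $Q=0$. Under (14), take
$$S=-N+P_\perp(N-N^\top)\big(P_E+\tfrac12P_\perp\big).$$
By (12), $S-S^\top=-P_E(N-N^\top)P_E=0$. Moreover, $P_EQ=0$ and $\|Q\|\le\|N-N^\top\|\|H\|$. Since $\|Q\|<1$, $SH+H^\top S<0$, which implies $S>0$ because $H$ is Hurwitz. Theorem 12 applies. ∎

**Remark 14.** With $Y=SL$, the matrix $Q=SA-YC+I$ is affine in $(S,Y)$. Since $\|H\|\le(1+\|Q\|)/\lambda_{\min}(S)$, H1 and H2 of Theorem 12 follow, for any fixed $\kappa_0\in[0,1/6)$, from the LMI conditions
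$$P_EQ=0,\qquad\|Q\|\le\kappa_0,\qquad S>\frac{4\kappa_0(1+\kappa_0)\|M\|}{1-6\kappa_0}\,I .$$

**Remark 15.** For an observable linear plant, windup can always be removed by changing the metric of the projection. Choose $L$ and an invertible $Z$ such that $ZHZ^{-1}$ is diagonal and negative definite, and project in the norm $\|Zx\|$. In the coordinates $Zx$, the function $-\frac12e^\top H^{-1}e$ has derivative $-D$. Convergence follows because the last bound in (3) holds for any closed convex set, with $1-\|x\|$ replaced by the distance to the boundary.

## 6 Analytical Examples

### 6.1 A Contracting Design That Winds Up

Let $\alpha\in[0,1)$, $\beta\in[0,1]$, and $\mathcal U=[-3,3]^2$. Consider
$$\dot x_1=-x_1-\alpha x_2-\beta x_1^3+u_1,\qquad\dot x_2=-\alpha x_1+u_2,\qquad y=x_2,$$
with $L_1=L_2=0$ and $L_3=[0,1]^\top$. Then
$$H(x)=-\begin{bmatrix}1+3\beta x_1^2&\alpha\\ \alpha&1\end{bmatrix}\le-(1-\alpha)I .$$
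Without projection, the observer converges globally and exponentially. With projection, it still converges at every constant interior state. Indeed, the Fenchel coupling [6] $\frac12\|e\|^2-\frac12\|\hat x-p\|^2$ is then positive definite and proper, with derivative $d^\top\dot e\le-(1-\alpha)\|d\|^2$.

For $\nu=[\cos\theta,\sin\theta]^\top$, the equation $\ell^\top H\nu_\theta=0$ gives $-\ell^\top\nu_\theta=\nu^\top H\nu_\theta/(\nu_\theta^\top H\nu_\theta)$. With $\sigma=\sin2\theta$,
$$\mathcal I=\int_0^{2\pi}\frac{\alpha\cos2\theta-\frac34\beta\sigma(1+\cos2\theta)}{1-\alpha\sigma+\frac34\beta\sigma^2}\,d\theta=-\frac{3\alpha\beta}{4}\int_0^{2\pi}\frac{\sigma^2\,d\theta}{(1+\frac34\beta\sigma^2)^2-\alpha^2\sigma^2}.$$
Here the terms containing $\cos2\theta$ integrate to zero, and the rest is symmetrized in $\sigma$.

By Theorem 4, the observer winds up whenever $\alpha\beta>0$. Pointwise symmetry of $H$ is therefore not enough for nonlinear plants. If $24\beta<1-\alpha$, then Theorem 11 applies, and the observer is convergent exactly when $\alpha\beta=0$.

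### 6.2 Integrator Chains and Mechanical Systems

Consider a chain of $n\ge2$ integrators with $y=x_1$ and $0\in\operatorname{Int}(\mathcal U)$. The subspace $E$ is the first coordinate axis, and the second basis vector satisfies the hypothesis of Corollary 10(b). Every stabilizing gain causes windup.

Under Assumption 6, the same holds for every undamped system $\ddot q=-K_0q+B_0u$ with $y=q$ and $x=(q,\dot q)$. For a nonzero $(q_0,0)\in E$, take $\xi=(0,q_0)$.

### 6.3 Complex Observer Poles

Let $H=\begin{bmatrix}-\alpha&-1\\1&-\alpha\end{bmatrix}$ with $\alpha>0$, and let Assumption 6 hold. If $m=2$, the largest value of $(\ln\|\zeta\|)'$ in (11) is $-\alpha+\rho\sqrt{1+\alpha^2}$ at every $\zeta\ne0$. Hence
$$\rho^*=\frac{\alpha}{\sqrt{1+\alpha^2}},$$
which is the damping ratio of the observer poles.

If instead $E$ is the first coordinate axis, then (12) holds. However, the choice $w=[-\rho\zeta_2,0]^\top$ gives a linear system with trace $\rho-2\alpha$, so the observer winds up for $\alpha<1/2$. Condition (14) therefore cannot simply be omitted from Corollary 13.

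## 7 Conclusion

In this paper, windup of the fully projected observer is traced to a geometric phase that accumulates as the plant moves near the boundary of the projection ball. Avoiding it requires equality constraints on the design: zero holonomy along regular loops for nonlinear plants, and reciprocity for linear plants under Assumption 6.

The results have some limitations. They are worst-case statements over admissible inputs, and they do not assert that a particular feedback law, such as the one simulated in [1], generates a diverging solution. Below the radius $\rho^*$, Theorem 8 guarantees ultimate boundedness only. The converse results need full actuation or near symmetry, together with a smallness condition in the nonlinear case. An exact convergence criterion for general underactuated plants remains open.
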